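# Lower Bounds for Feasibility Criteria Based on Exceptional Families of Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Gao and Huang proved that a complementarity problem is feasible if, for some $\alpha\ge0$, it has no $\alpha$-exceptional family of elements. They also asserted a converse for unsolvable problems. That converse is false, and we ask how far any change of definition could restore it. We consider all pointwise semialgebraic definitions for which the feasibility alternative holds for every continuous function. To detect all semipositive linear problems on $R^n_+$, or only the unsolvable ones, $n!\,e^{O(\sqrt n)}$ definitions suffice and $(n-2)!$ are necessary. On the Lorentz cone in $R^n$, the least number of real parameters in such a definition is exactly $n-2$. For semipositive quadratic problems it is exactly $n-1$ on every proper semialgebraic cone.

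**Key words:** Exceptional family of elements, Complementarity problem, Feasibility, Lower bound, Semialgebraic set

## 1. Introduction

Exceptional families of elements (EFE) are a standard tool for existence questions in complementarity theory. The method goes back to Smith [11] and to Isac, Bulavski and Kalashnikov [6]. One proves that a problem without solutions has an unbounded family of points satisfying a certain condition, and then excludes such families for the function at hand.

A problem may be feasible without being solvable, so feasibility calls for its own criteria. Isac [5] introduced $(\alpha,\beta)$-exceptional families for this purpose, on cones with $K^*\subseteq K$. Zhao and Li [13] treated strict feasibility, and Zhong, Wang and Fan [14] used $(\alpha,\beta,\gamma)$-exceptional families for set-valued implicit problems. Huang, Gao and Huang [4] gave a definition with one parameter that applies without the condition $K^*\subseteq K$. For a closed pointed convex cone $K\subset R^n$ and a continuous $f$, they stated the following.

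THEOREM A [4, Theorem 3.1]. *If $NCP(f,K)$ is infeasible, then $f$ has an $\alpha$-EFE for every $\alpha\ge0$.*

ASSERTION B [4, part of Theorem 3.2]. *If $NCP(f,K)$ is feasible and has no solution, then for some $\alpha>0$ the function $f$ has no $\alpha$-EFE.*

Together these would say that a suitable choice of one parameter detects every feasible unsolvable problem. Assertion B fails, however, even for the example given in [4] (Example 2.1 below). One may hope to recover it with a better definition or with more parameters, at least for simple functions.

This paper measures what such a repair requires. We allow every definition that imposes a condition on the pairs $(x^r,f(x^r))$, with $x^r\in K$ and $\|x^r\|\to\infty$, provided that Theorem A remains true. We ask only that it detect *semipositive* affine or quadratic functions, whose leading part maps some point of $K$ into $\operatorname{int}K^*$. For pointed cones with nonempty interior in $R^n$, $n\geq 2$, we prove the following.

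1. On $R^n_+$, at least $n!$ semialgebraic definitions are needed for semipositive affine functions, and at least $(n-2)!$ for the unsolvable ones. We construct at most $n(n^2+1)e^{2\sqrt n}\,n!$ definitions that suffice (Theorems 3.1 and 3.2).
2. Finitely many definitions suffice for these functions exactly when $K$ is polyhedral. On a semialgebraic cone, a semialgebraic definition with $n-2$ parameters always suffices, and on the Lorentz cone no smaller number does (Theorem 3.3).
3. For semipositive quadratic functions, a semialgebraic definition needs exactly $n-1$ parameters on every semialgebraic cone. This is the number needed simply to name a feasible direction (Theorem 3.4).

The lower bounds in 2 and 3 already hold for unsolvable problems. The papers cited above study particular definitions, as does the necessary and sufficient condition of Isac and Németh [7] for the absence of regular exceptional families. We know of no earlier bound that ranges over the possible definitions.

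## 2. Preliminaries

Throughout, $n\ge2$ and $K\subset R^n$ is a *proper* cone: closed, convex, pointed and with nonempty interior. Its dual $K^*=\{y:\langle y,x\rangle\ge0\ \forall x\in K\}$ is also proper. Fix $d\in\operatorname{int}K^*$ and put
$$\sigma(x)=\langle d,x\rangle,\qquad B=\{x\in K:\sigma(x)=1\},\qquad \hat x=x/\sigma(x)\quad(x\in K\setminus\{0\}).$$
The base $B$ is compact and convex, of dimension $n-1$. For $B$ and for polytopes, $\partial$ denotes the relative boundary.

Let $f:K\to R^n$ be continuous. A point $x\in K$ is *feasible* if $f(x)\in K^*$. It *solves* $NCP(f,K)$ if also $\langle f(x),x\rangle=0$. We call $f$ feasible or solvable when such a point exists.

DEFINITION 2.1. Let $E\subset K\times R^n$. A family $\{x^r\}_{r>0}\subset K$ is *$E$-exceptional* for $f$ if $\|x^r\|\to\infty$ as $r\to\infty$ and $(x^r,f(x^r))\in E$ for all $r$. We call $E$ a *rule* if every continuous infeasible $f$ has an $E$-exceptional family. A rule $E$ *detects* $f$ if $f$ has no $E$-exceptional family, that is, if
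$$R_E(f)=\sup\{\|x\|:x\in K,\ (x,f(x))\in E\}<\infty\qquad(\sup\emptyset=0).$$

DEFINITION 2.2. A system $(E_\alpha)_{\alpha\in\Lambda}$ of rules is *complete* for a class of functions if each member of the class is detected by some $E_\alpha$. The system is *semialgebraic* if $\Lambda$ and $\{(\alpha,x,y):\alpha\in\Lambda,\ (x,y)\in E_\alpha\}$ are semialgebraic sets. Its *number of parameters* is then $\dim\Lambda$.

REMARK 2.1. Let $P_K$ be the projection onto $K$. The $\alpha$-EFE of [4] is given by the set $E_\alpha$ of pairs $(x,y)$ such that, for some $\eta>0$,
$$\eta x+y\in K^*,\qquad\langle\eta x+y,(1+\eta)x-\alpha P_K(y)\rangle=0.\tag{2.1}$$
Theorem A says that each $E_\alpha$ is a rule. If $K$ is semialgebraic, these rules form a semialgebraic system with one parameter. Conditions on the family as a whole, such as the requirement that it meet every sphere about the origin, are outside Definition 2.1.

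EXAMPLE 2.1. On $R^2_+$ consider the function of [4, Example 3.1],
$$f^0(x)=(-x_1+x_2-2,\ x_1+x_2+1).$$
The point $(0,2)$ is feasible. There is no solution, since $f^0_2>0$ forces $x_2=0$, and then $f^0_1<0$. At $x^r=(r,0)$ the first condition in (2.1) holds for $\eta\ge1+2/r$, and the second reads
$$(\eta r-r-2)(1+\eta)r=\alpha(r+1)^2.$$
As $\eta$ increases from $1+2/r$, the left side increases from $0$ to $\infty$. Thus $\{x^r\}$ is an $\alpha$-EFE for every $\alpha\ge0$, contrary to Assertion B.

LEMMA 2.1. *A continuous $f$ is detected by some rule if and only if its feasible set is unbounded.*

*Proof.* If the feasible set is unbounded, the complement of the graph of $f$ is a rule, because an infeasible function differs from $f$ at every feasible point of $f$. This rule detects $f$.

Suppose instead that $\sigma<R$ on the feasible set, and take $c\in B$. The function $x\mapsto f(x+\max\{R-\sigma(x),0\}c)$ is infeasible and equals $f$ outside a bounded set. So no rule detects $f$. □

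We therefore work with classes whose feasible sets are unbounded.

DEFINITION 2.3. For $j=1,2$, let $\mathcal S_j$ be the class of polynomial maps of degree $j$ whose homogeneous part of degree $j$ sends some point of $K$ into $\operatorname{int}K^*$. Let $\mathcal U_j$ be the class of unsolvable members of $\mathcal S_j$. For semialgebraic $K$, let $p(K,\mathcal C)$ be the least number of parameters of a semialgebraic system complete for the class $\mathcal C$.

On the orthant, $\mathcal S_1$ consists of the maps $Mx+q$ in which $M$ is an $S$-matrix [1]. The function $f^0$ belongs to $\mathcal U_1$.

We use the following standard facts about semialgebraic sets [2, Chapters 2–4 and 6]:

- First-order definitions preserve semialgebraicity.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Taking closures preserves dimension.
- Given finitely many semialgebraic sets and maps, there is a cylindrical cell decomposition that partitions the sets and makes the maps continuous on cells. A cell of dimension $j$ is semialgebraically homeomorphic to $R^j$.

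LEMMA 2.2. *Let $V\subset R^m$ be nonempty, open and semialgebraic, let $c>0$, and let $\Phi:V\times(0,c)^2\to Z$ be semialgebraic. Let $Z$ be partitioned into finitely many semialgebraic pieces. Then there is a closed ball $D\subset V$ with the following property. For all sufficiently small $\varepsilon>0$ and, given $\varepsilon$, all sufficiently small $\delta>0$, the map $\Phi(\cdot,\varepsilon,\delta)$ is continuous on $D$ and sends $D$ into one piece.*

*Proof.* Take a cylindrical decomposition that partitions the preimages of the pieces and makes $\Phi$ continuous on cells. Over an open cell $O\subset V$ there is a cell
$$\{(t,\varepsilon,\delta):t\in O,\ 0<\varepsilon<\varepsilon_0(t),\ 0<\delta<\delta_0(t,\varepsilon)\}$$
with $\varepsilon_0,\delta_0$ continuous and positive. By compactness, any closed ball $D\subset O$ will do. □

## 3. Main Results

We begin with the rules that give all our upper bounds.

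DEFINITION 3.1. A *chain* $\mathcal F$ of length $k\ge0$ consists of polytopes $F_0\subset\dots\subset F_k\subset B$ such that $\dim F_i=i$ and $F_{i-1}$ is a facet of $F_i$. Let $F_i'$ be the union of the other facets of $F_i$. For a linear map $L=(L_1,\dots,L_k):R^n\to R^k$, let $E(\mathcal F,L)$ be the set of pairs $(x,y)$, with $x\in K\setminus\{0\}$, that satisfy (a) or (b):

(a) for some $1\le i\le k$ we have $L_1y=\dots=L_{i-1}y=0$, and either $\hat x\in F_{i-1}$ and $L_iy\ge0$, or $\hat x\in F_i'$ and $L_iy\le0$;

(b) $\hat x\in F_k$, $Ly=0$ and $y\notin K^*$.

For $k=0$ and $F_0=\{b\}$, this is the set $E(b)=\{(rb,y):r>0,\ y\notin K^*\}$.

The next proof is a form of the classical recursive computation of the degree from boundary signs (cf. Stenger [12]).

LEMMA 3.1. *$E(\mathcal F,L)$ is a rule.*

*Proof.* Let $f$ be continuous and $r>0$. Suppose that $(x,f(x))\notin E(\mathcal F,L)$ for all $x\in rB$. It suffices to show that $f$ is feasible. By (b), it is enough to find a zero of $g(z)=Lf(rz)$ in $F_k$. This is trivial for $k=0$. By (a), for $1\le i\le k$,
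$$g_1(z)=\dots=g_{i-1}(z)=0\ \Longrightarrow\ \begin{cases}g_i(z)<0&\text{if }z\in F_{i-1},\\ g_i(z)>0&\text{if }z\in F_i'.\end{cases}\tag{3.1}$$

Suppose that $g$ has no zero in $F_k$. This property and (3.1) survive small uniform perturbations of $g$, so we may assume that $g$ is polynomial. By Sard's theorem, after subtracting a small constant we may also assume that $0$ is a regular value of each $(g_1,\dots,g_i)$ on the affine hull of each face of $F_k$.

Let $Z_i$ be the zero set of $(g_1,\dots,g_i)$ in $F_i$, with $Z_0=F_0$. The zero set $C_i$ of $(g_1,\dots,g_{i-1})$ in $F_i$ misses the faces of dimension at most $i-2$ and is transversal to the facets. Hence $C_i$ is a compact one-dimensional manifold with boundary $C_i\cap\partial F_i$.

The zeros of $g_i$ on $C_i$ are simple, and none is on the boundary. So $|Z_i|$ has the same parity as the number of boundary points at which $g_i<0$. By (3.1), these points form $Z_{i-1}$. Since $|Z_0|=1$, the number $|Z_k|$ is odd, a contradiction. □

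THEOREM 3.1. *If $K$ is polyhedral, there is a finite system of semialgebraic rules that is complete for the affine functions with unbounded feasible set. For $K=R^n_+$ it can be chosen with at most $n(n^2+1)e^{2\sqrt n}\,n!$ members.*

By Lemma 2.1, no other affine function is detected by any rule.

*Proof.* Let $c_1,\dots,c_N$ be the vertices of $B$, so that $K^*=\{y:\langle c_j,y\rangle\ge0\ \forall j\}$. Let $\mathbb F$ be the field generated by their coordinates. For $I\subset\{1,\dots,N\}$ put $C_Iy=(\langle c_j,y\rangle)_{j\in I}$.

For each $1\le k\le n-1$, choose a set $\mathcal T_k$ of $n^2+1$ real $k\times k$ matrices whose $(n^2+1)k^2$ entries are algebraically independent over $\mathbb F$. These matrices are invertible. They serve as a generic test set, in the spirit of [3]. Our system consists of the rules $E(c_j)$ and the rules $E(\mathcal F,TC_I)$, where $\mathcal F$ is a chain of faces of $B$ of length $k\ge1$, $|I|=k$ and $T\in\mathcal T_k$.

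Let $f(x)=Mx+q$ have an unbounded feasible set. This set is convex, so it meets $rB$ for all large $r$. We claim that for each such $r$, some rule of the system contains no pair $(x,f(x))$ with $x\in rB$.

On $B$ we have $f(rz)=Az$, where $A=rM+qd^{\mathsf T}$. Let $a$ be a vertex of the polytope $\{z\in B:Az\in K^*\}$. Let $F$ be the face of $B$ that has $a$ in its relative interior, and let $k=\dim F$. If $k=0$, use $E(a)$. Otherwise, since $a$ is a vertex, there is a set $I$ of $k$ indices such that $C_IAa=0$ and $C_IA$ maps $\operatorname{aff}F$ bijectively onto $R^k$.

*Choice of $T$.* Let $Q$ be a face of $F$ of dimension $i-1$, where $1\le i\le k$. Since $a\notin\operatorname{aff}Q$, the linear span $W_Q$ of $C_IA(Q)$ has dimension $i$. It has a basis with coordinates in $\mathbb F(A)$. The first $i$ rows of $T$ fail to be injective on $W_Q$ exactly when a certain determinant vanishes. This determinant is a nonzero polynomial in the entries of $T$, with coefficients in $\mathbb F(A)$.

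Suppose that every $T\in\mathcal T_k$ failed for some $Q$. The entries of $A$ and of these matrices would then generate a field of transcendence degree at most
$$n^2+(n^2+1)(k^2-1)<(n^2+1)k^2$$
over $\mathbb F$, which is impossible. So some $T\in\mathcal T_k$ works for all $Q$. For $g=TC_IA$ we obtain
$$(g_1,\dots,g_i)\text{ has no zero on a face of }F\text{ of dimension less than }i\qquad(1\le i\le k).\tag{3.2}$$

*Choice of $\mathcal F$.* Starting from $F_k=F$, we construct faces $F_i$ such that $(g_1,\dots,g_i)$ maps $\operatorname{aff}F_i$ bijectively onto $R^i$ and vanishes at a point $a_i$ in the relative interior of $F_i$.

Given $F_i$ with $i\ge1$, the zero set of $(g_1,\dots,g_{i-1})$ in $\operatorname{aff}F_i$ is a line through $a_i$. It meets $\partial F_i$ in exactly two points $a^-,a^+$, with $g_i(a^-)<0<g_i(a^+)$. By (3.2), each lies in the relative interior of a facet. The two facets are distinct, since the line passes through $a_i$. Let $F_{i-1}$ be the facet containing $a^-$. The line meets $\operatorname{aff}F_{i-1}$ only at $a^-$, so the construction continues with $a_{i-1}=a^-$.

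The resulting chain satisfies (3.1). The only zero of $g$ in $F$ is $a$, and $Aa\in K^*$. This proves the claim.

For each rule, the radii $r$ for which it works form a semialgebraic subset of $R$. These finitely many sets cover a half-line $[r_0,\infty)$, so one of them contains all large $r$. The corresponding rule detects $f$.

For $K=R^n_+$ the base is a simplex, which has $n!/(n-k-1)!$ chains of faces of length $k$. Writing $j=n-k-1$, we find that the number of rules is at most
$$(n^2+1)\,n!\sum_{j=0}^{n-1}\frac1{j!}\binom n{j+1}\le n(n^2+1)\,n!\sum_{j\ge0}\frac{n^j}{(j!)^2}\le n(n^2+1)e^{2\sqrt n}\,n!.\qquad\square$$

We next show that the factorial cannot be avoided. The plan is that of a fooling-set argument in communication complexity [8]. If one rule detects too many functions, an infeasible function can be assembled from their graphs.

Let $m\ge2$ and $k=m-1$. For a permutation $\pi$ of $\{1,\dots,m\}$ and $z\in R^m$, put
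$$h_i^\pi(z)=z_{\pi(i)}-2\sum_{j>i}z_{\pi(j)},\qquad H^\pi_\varepsilon=(h^\pi_1,\ \varepsilon h^\pi_2,\ \dots,\ \varepsilon^{k-1}h^\pi_k).$$
With $s_i=\sum_{j\ge i}z_{\pi(j)}$ we have $h_i^\pi=s_i-3s_{i+1}$. So $H^\pi_\varepsilon$ vanishes at the positive vector determined by $s_i=3^{1-i}$, $1\le i\le m$. The following lemma glues any two of these maps into one that vanishes on the orthant only at the origin.

LEMMA 3.2. *Let $\pi\ne\tau$ and $\gamma>0$. For all sufficiently small $\varepsilon>0$ there is a continuous, positively homogeneous $Y:R^m_+\to R^k$ such that:*

(i) *$Y(z)\ne0$ for $z\ne0$;*

(ii) *for each $z$ there are $\nu\in\{\pi,\tau\}$ and a matrix $\Gamma$ with $\|\Gamma-I\|\le\gamma$ and $Y(z)=\Gamma H^\nu_\varepsilon(z)$.*

*Proof.* It suffices to define $Y$ on the simplex $\sum z_j=1$, $z\ge0$. Let $i\le k$ be the first index with $\pi(i)\ne\tau(i)$. The two permutations give the same forms $h_j$ for $j<i$, and the same sum $s_i$. Put $u=h_i^\pi$ and $v=h_i^\tau$. Then
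$$u+v=3(z_{\pi(i)}+z_{\tau(i)})-4s_i\le-s_i,\qquad 1=\sum_{j<i}3^{j-1}h_j+3^{i-1}s_i.$$
Hence $1\le\sum_{j<i}3^{j-1}|h_j|-2\cdot3^{i-1}\min\{u,v\}$, and therefore
$$\max\{|h_1|,\dots,|h_{i-1}|,-\min\{u,v\}\}\ge3^{-m}.$$
Take $\nu=\pi$ where $u\le v$, and $\nu=\tau$ elsewhere. For $\varepsilon\le1$ it follows that
$$\|H^\nu_\varepsilon(z)\|\ge3^{-m}\varepsilon^{i-1}.\tag{3.3}$$

Let $\theta(z)$ be the point of $[0,1]$ nearest to $\frac12+\frac{v-u}{2\varepsilon}$, and put
$$Y=\theta H^\pi_\varepsilon+(1-\theta)H^\tau_\varepsilon.$$
Where $|u-v|\ge\varepsilon$, we have $Y=H^\nu_\varepsilon$. Elsewhere, consider the coordinates of $H^\pi_\varepsilon-H^\tau_\varepsilon$. The first $i-1$ vanish, and the $i$-th has modulus at most $\varepsilon^i$. Each later one has modulus at most $3\varepsilon^i$, since all the forms take values in $[-2,1]$ on the simplex. In both cases (3.3) gives
$$\|Y(z)-H^\nu_\varepsilon(z)\|\le3m\varepsilon^i\le3^{m+1}m\varepsilon\,\|H^\nu_\varepsilon(z)\|.$$
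If $3^{m+1}m\varepsilon\le\min\{\gamma,1/2\}$, then (i) follows. For (ii), write $H=H^\nu_\varepsilon(z)$ and take $\Gamma=I+(Y(z)-H)H^{\mathsf T}/\|H\|^2$. □

THEOREM 3.2. *Let $K=R^n_+$. A system of semialgebraic rules that is complete for $\mathcal S_1$ has at least $n!$ members. One that is complete for $\mathcal U_1$ has at least $(n-2)!$ members.*

*Proof.* For the first statement take $m=n$ and $k=m-1$. Write $|z|=\sum z_j$ for $z\in R^m_+$, and let $\mathbf 1=(1,\dots,1)\in R^m$. Define $J:R^k\to R^m$ by $Jw=(w,-\sum w_j)$. For an invertible $k\times k$ matrix $G$ and $\varepsilon,\delta\in(0,1)$, put
$$f^\pi_{G,\varepsilon,\delta}(z)=JGH^\pi_\varepsilon(z)+\delta(|z|-1)\mathbf 1.\tag{3.4}$$
The linear part sends a positive zero of $H^\pi_\varepsilon$ to a positive vector, so this function is in $\mathcal S_1$.

Suppose that semialgebraic rules $E_1,\dots,E_N$, with $N<m!$, detect all the functions (3.4). Let $j_\pi(G,\varepsilon,\delta)$ be the least index of a rule that detects $f^\pi_{G,\varepsilon,\delta}$. Let $R_\pi(G,\varepsilon,\delta)$ be the corresponding finite radius from Definition 2.1. These functions are semialgebraic. Apply Lemma 2.2 to $\Phi=(j_\pi,R_\pi)_\pi$, obtaining a closed ball $D$ of invertible matrices with centre $G_0$. Now make the following choices, in order.

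1. Choose $\gamma>0$ such that $G_0\Gamma\in D$ whenever $\|\Gamma-I\|\le\gamma$.
2. Choose $\varepsilon$ small enough for Lemma 2.2, and for Lemma 3.2 with every pair $\pi\ne\tau$. Call the resulting maps $Y_{\pi\tau}$.
3. For $z\ne0$, the vector $JG_0Y_{\pi\tau}(z)$ is nonzero and has coordinate sum zero. By compactness and homogeneity, choose $\kappa>0$ such that its least coordinate is at most $-\kappa|z|$, for all pairs and all $z\in R^m_+$.
4. Choose $\delta<\kappa$ small enough for Lemma 2.2.

For these $\varepsilon$ and $\delta$, each $j_\pi$ is continuous, hence constant, on $D$. All the $R_\pi$ are bounded on $D$ by some number $R$. Since $N<m!$, two permutations $\pi\ne\tau$ have the same index $j$. Consider the continuous function
$$\tilde f(z)=JG_0Y_{\pi\tau}(z)+\delta(|z|-1)\mathbf 1.$$
Its least coordinate is at most $(\delta-\kappa)|z|-\delta<0$, so $\tilde f$ is infeasible.

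By Lemma 3.2(ii), for each $z$ there are $G\in D$ and $\nu\in\{\pi,\tau\}$ with $\tilde f(z)=f^\nu_{G,\varepsilon,\delta}(z)$. Thus $(z,\tilde f(z))\in E_j$ implies $\|z\|\le R$. So $\tilde f$ has no $E_j$-exceptional family, although $E_j$ is a rule. This contradiction proves the first statement.

For the second statement let $n\ge4$ and take $m=n-2$. Replace each function $f(z)$ above, including $\tilde f$, by
$$(z,w)\mapsto(f(z),f^0(w)),\qquad w\in R^2_+,$$
with $f^0$ from Example 2.1. The functions (3.4) become members of $\mathcal U_1$, and the argument is unchanged. For $n=2,3$ the bound only says that $\mathcal U_1$ is nonempty, as shown by $f^0$ and by $(z,w)\mapsto(z,f^0(w))$. □

For either class, then, the least number $N$ of semialgebraic rules on $R^n_+$ satisfies
$$\log N=n\log n-n+O(\sqrt n).$$

We now turn to general cones, where a simpler gluing is enough.

LEMMA 3.3. *Let $e\in K^*$, and let $h:K\to R^n$ and $\varphi,\psi:K\to R$ be continuous. If $h+\varphi e$ and $h+\psi e$ have disjoint feasible sets, then no rule detects both.*

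*Proof.* A feasible point of $h+\min\{\varphi,\psi\}e$ would be feasible for both functions. So this function is infeasible. Its graph lies in the union of their graphs, so a rule detecting both would detect it too. □

LEMMA 3.4. *Let $K$ be semialgebraic, let $V\subset R^m$ be an open ball with $m\ge1$, and let $a:V\to B$ be continuous and injective. Let*
$$f_{t,\varepsilon}=h+\varphi_{t,\varepsilon}\,d\qquad(t\in V,\ 0<\varepsilon<\varepsilon_1),$$
*where $h$ and the scalar functions $\varphi_{t,\varepsilon}$ are continuous, and $f_{t,\varepsilon}(x)$ is semialgebraic in $(t,\varepsilon,x)$. Suppose that $0$ is never feasible and that*
$$\omega(\varepsilon)=\sup\{\|\hat x-a(t)\|:t\in V,\ x\text{ feasible for }f_{t,\varepsilon}\}\to0\quad\text{as }\varepsilon\to0.\tag{3.5}$$
*Then a semialgebraic system complete for these functions has at least $m$ parameters.*

*Proof.* Suppose that $\dim\Lambda<m$. Select $\alpha(t,\varepsilon)$ semialgebraically so that $E_{\alpha(t,\varepsilon)}$ detects $f_{t,\varepsilon}$. Partition $\Lambda$ into cells, each of which embeds in $R^{m-1}$. By Lemma 2.2 there is a closed ball $D\subset V$ such that, for all small $\varepsilon$, the map $\alpha(\cdot,\varepsilon)$ sends $D$ continuously into one cell.

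By the Borsuk–Ulam theorem [9], there are antipodal points $s,t\in\partial D$ with $\alpha(s,\varepsilon)=\alpha(t,\varepsilon)$. Over all antipodal pairs, $\|a(s)-a(t)\|$ has a positive minimum $\mu$. Once $2\omega(\varepsilon)<\mu$, the feasible sets of $f_{s,\varepsilon}$ and $f_{t,\varepsilon}$ are disjoint. This contradicts Lemma 3.3. □

THEOREM 3.3. (i) *Let $K$ be semialgebraic, and let $e(K)$ be the dimension of the set of extreme points of $B$. Then*
$$e(K)\le p(K,\mathcal U_1)\le p(K,\mathcal S_1)\le n-2.$$
*In particular, $p(K,\mathcal U_1)=p(K,\mathcal S_1)=n-2$ for the Lorentz cone $\{x:x_n\ge\|(x_1,\dots,x_{n-1})\|\}$.*

(ii) *For an arbitrary proper cone $K$, a finite system of rules, semialgebraic or not, can be complete for $\mathcal U_1$ if and only if $K$ is polyhedral. The same holds for $\mathcal S_1$.*

*Proof. Upper bound in (i).* Fix $c$ in the relative interior of $B$, and linear forms $\ell_1,\dots,\ell_{n-1}$ whose common kernel is the line spanned by $d$. Take the rules $E(b)$ for $b\in\partial B\cup\{c\}$. Take also the rules $E(\mathcal F,\ell)$ with
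$$F_0=\{c\},\qquad F_1=[c,b],\qquad b\in\partial B,\qquad\ell\in\{\pm\ell_1,\dots,\pm\ell_{n-1}\}.$$
Together they form a semialgebraic system with $n-2$ parameters.

Let $f(x)=Mx+q$ be in $\mathcal S_1$. The set $W=\{x\in R^n:Mx\in\operatorname{int}K^*\}$ is an open convex cone that meets $K$ and omits $0$. If it contains some $b\in\partial B\cup\{c\}$, then $E(b)$ detects $f$.

Otherwise $W$ misses $\partial K$, so $W\subset\operatorname{int}K$ by connectedness. Then $W$ contains no line, and so $M$ is invertible. Hence there is a point $a\ne c$ in the relative interior of $B$ such that $Ma$ is a positive multiple of $d$. Choose $b\in\partial B$ with $a$ in the open segment $(c,b)$.

Since $Mb$ is not a multiple of $d$, one of our forms $\ell$ has $\ell(Mb)>0$. As $\ell(Ma)=0$, we get $\ell(Mc)<0$. For large $r$, therefore,
$$\ell(f(rc))<0<\ell(f(rb)).$$
The unique zero $a_r$ of $z\mapsto\ell(f(rz))$ on $[c,b]$ tends to $a$, so $f(ra_r)/r\to Ma\in\operatorname{int}K^*$. Thus $E(\mathcal F,\ell)$ detects $f$.

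*Lower bound in (i).* We may assume that $m=e(K)\ge1$. The exposed points of $B$ form a semialgebraic set. By Straszewicz's theorem [10, Theorem 18.6] it is dense in the set of extreme points, so its dimension is $m$. The set $\partial K^*$ contains a basis of $R^n$, and each point of $B$ has a positive product with some member of this basis. Hence, for some $y_0\in\partial K^*$, the exposed points $a$ with $\langle y_0,a\rangle>0$ still form a set of dimension $m$.

By semialgebraic selection and cell decomposition, there are continuous semialgebraic maps $a:R^m\to B$ and $v:R^m\to R^n$, with $a$ injective, such that
$$\langle y_0,a(t)\rangle>0,\qquad\langle v(t),a(t)\rangle=0,\qquad\langle v(t),z\rangle<0\quad(z\in B\setminus\{a(t)\}).$$
For $t$ in the open unit ball $V$, put
$$f_{t,\varepsilon}(x)=y_0+\big(\langle v(t),x\rangle+\varepsilon\sigma(x)-1\big)d.\tag{3.6}$$
The linear part sends $a(t)$ to $\varepsilon d$, so $f_{t,\varepsilon}\in\mathcal S_1$.

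We have $y_0+sd\in K^*$ exactly when $s\ge0$. Thus a feasible $x$ is nonzero and satisfies $\langle v(t),\hat x\rangle\ge-\varepsilon$. Compactness of $\overline V\times B$ gives (3.5). For small $\varepsilon$, uniformly in $t$, every feasible $x$ then satisfies
$$\langle f_{t,\varepsilon}(x),x\rangle\ge\langle y_0,x\rangle>0.$$
So $f_{t,\varepsilon}\in\mathcal U_1$, and Lemma 3.4 applies. The Lorentz cone has a ball as a base, so there $e(K)=n-2$.

*Proof of (ii).* Theorem 3.1 covers polyhedral cones. If $K$ is not polyhedral, then $B$ has infinitely many exposed points. Infinitely many of them have a positive product with one $y_0\in\partial K^*$. Choose any finite number of these, with exposing vectors, and form the functions (3.6). For small $\varepsilon$ they lie in $\mathcal U_1$ and have pairwise disjoint feasible sets. By Lemma 3.3, each needs its own rule. □

The number of parameters can be much larger than $e(K)$.

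EXAMPLE 3.1. Let $K$ be the cone of positive semidefinite matrices of order $m\ge2$, with the trace inner product and $d=I$. Here $e(K)=m-1$, but
$$\lfloor m^2/4\rfloor\le p(K,\mathcal U_1)\le m(m+1)/2-2.$$
The upper bound is Theorem 3.3.

For the lower bound let $k=\lfloor m/2\rfloor$. The orthogonal projections of rank $k$ form a manifold of dimension $k(m-k)=\lfloor m^2/4\rfloor$. Choose an orthogonal matrix $U$ and a semialgebraic chart $t\mapsto P=P(t)$, defined on a closed ball $\overline V$, such that $UPU^{\mathsf T}\ne P$ throughout. Put
$$f_{t,\varepsilon}(X)=-UXU^{\mathsf T}+\Big(\tfrac1k\langle2P-I,X\rangle+\varepsilon\operatorname{tr}X-1\Big)I.$$
The linear part sends $P$ to $(1+k\varepsilon)I-UPU^{\mathsf T}$, which is positive definite. A feasible $X$ is nonzero and satisfies
$$\Big[\lambda_{\max}(\hat X)-\tfrac1k\langle P,\hat X\rangle\Big]+\tfrac1k\langle I-P,\hat X\rangle+\frac1{\operatorname{tr}X}\le\varepsilon.$$
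All three terms are nonnegative, and the first two vanish together only at $\hat X=P/k$. By compactness, (3.5) holds with $a(t)=P/k$. Moreover, as $\varepsilon\to0$, uniformly over $t$ and feasible $X$,
$$\frac{\langle f_{t,\varepsilon}(X),X\rangle}{(\operatorname{tr}X)^2}\longrightarrow\frac{k-\langle UPU^{\mathsf T},P\rangle}{k^2}>0.$$
Hence $f_{t,\varepsilon}\in\mathcal U_1$ for small $\varepsilon$, and Lemma 3.4 gives the bound.

For quadratic functions the shape of the cone no longer matters.

THEOREM 3.4. *For every proper semialgebraic cone $K\subset R^n$,*
$$p(K,\mathcal U_2)=p(K,\mathcal S_2)=n-1.$$

*Proof.* If the quadratic part of $f$ sends $b\in B$ into $\operatorname{int}K^*$, then $E(b)$ detects $f$. So the system $(E(b))_{b\in B}$, which has $n-1$ parameters, is complete for $\mathcal S_2$.

For the lower bound, identify $\operatorname{aff}B$ with $R^{n-1}$. Let $V$ be an open ball whose closure lies in the relative interior of $B$, and take $y_0\in\partial K^*\setminus\{0\}$. For $t\in V$ put
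$$f_{t,\varepsilon}(x)=y_0+\big(\varepsilon\sigma(x)^2-\|x-\sigma(x)t\|^2-1\big)d.$$
The quadratic part sends $t$ to $\varepsilon d$. A feasible $x$ is nonzero and has $\|\hat x-t\|^2\le\varepsilon$, so (3.5) holds with $a(t)=t$. For small $\varepsilon$, every feasible $x$ lies in $\operatorname{int}K$, and then $\langle f_{t,\varepsilon}(x),x\rangle\ge\langle y_0,x\rangle>0$. Thus $f_{t,\varepsilon}\in\mathcal U_2$, and Lemma 3.4 applies. □

REMARK 3.1. Consider any semialgebraic redefinition of $\alpha$-EFE, in the sense of Definitions 2.1 and 2.2, that has one real parameter and preserves Theorem A. By Theorem 3.3, Assertion B still fails for a semipositive affine function on each Lorentz cone with $n\ge4$. By Theorem 3.4, it fails for a semipositive quadratic function on each proper semialgebraic cone with $n\ge3$.

REMARK 3.2. Without semialgebraicity, at least $2^{n-1}$ rules are still needed for $\mathcal S_1$ on $R^n_+$. For $S\subset\{1,\dots,n-1\}$ put
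$$v_S(x)=\frac{x_n}3-\sum_{i\in S}(x_n-x_i)-\sum_{i<n,\ i\notin S}x_i,\qquad f_S(x)=(x_n-x_1,\ \dots,\ x_n-x_{n-1},\ v_S(x)-1).$$
To see that $f_S\in\mathcal S_1$, take $x_n=1$, take $x_i$ slightly below $1$ for $i\in S$, and take the other coordinates zero. A common feasible point of $f_S$ and $f_{S'}$, with $S\ne S'$, would satisfy $2\le v_S+v_{S'}\le-x_n/3$, which is impossible. Lemma 3.3, with $e$ the last unit vector, shows that no rule detects two of these functions.

We do not know whether the factorial bound holds without semialgebraicity. The exact value of $p(K,\mathcal S_1)$ for the semidefinite cones of order $m\ge3$ is also left open.
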